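# The Computational Cost of Uniform False Discovery Rate Control on Gaussian Networks That the PC Algorithm Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC$_{\rm fdr}$-skeleton algorithm of Li and Wang controls the false discovery rate (FDR) in the large-sample limit of each fixed faithful network, at almost no extra computational cost. We show that this guarantee cannot be made uniform over networks in polynomial time without losing most of the power, unless NP ⊆ BPP. Suppose a polynomial-time procedure has FDR at most $q$ on all faithful, well-conditioned Gaussian networks with $N$ vertices. Then its power cannot reach $2q+\varepsilon$ on all such networks that have a suitable constant degree bound and edge partial correlations above $\lambda=N^{-\delta}$. Yet the PC algorithm learns these networks in polynomial time, and exhaustive search achieves both uniform control and nearly full power from polynomially many samples.

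Under the randomized exponential time hypothesis, the obstruction is already present at $\lambda=(\log N)^{-1-\delta}$. We also give an algorithm that does achieve uniform control in polynomial time when the edges are stronger. For family-wise error control, with power required on well-conditioned networks of large fixed degree $D$, our bounds locate the threshold at $\lambda=(\log N)^{-\Theta(1/\log D)}$ under the same hypothesis.

**Keywords:** Bayesian networks, false discovery rate, PC algorithm, strong faithfulness, computational lower bounds

## 1. Introduction

When a Bayesian network is learned from data, its edges are often reported as scientific findings. Two guarantees are then wanted. The method should find the edges when the network is sparse and its dependencies are strong. It should also make few false claims when these conditions fail, since the user does not know whether they hold.

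Li and Wang (2009) addressed false claims by running a step-up procedure inside the PC algorithm of Spirtes et al. (2001). For a fixed faithful network, they proved that the power tends to one and that the limiting false discovery rate (FDR) is at most the nominal level. They found the additional computation negligible, and asked what happens when the number of vertices grows. Their proof relies on all true edges surviving the search. Once a true edge is lost, the set that separates some other pair may never be tested.

Later guarantees handle this difficulty through assumptions. Strobl et al. (2019) assume that no type II error occurs. They observe that testing every conditioning set would remove the assumption, but would be impractical. Jahn et al. (2026) obtain finite-sample control in Gaussian models from a degree bound, a weak faithfulness condition and a method for finding a supergraph of the undirected graphical model. Bortolato and Roma (2026) need only the Markov property, provided that a fixed separating set of each non-adjacent pair is tested. They ensure this by a search that is exponential in a bound on the in-degree. These results leave open whether a fast method could be valid on all networks and powerful on the easy ones.

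The known lower bounds concern other questions. Robins et al. (2003) rule out uniformly consistent causal inference under faithfulness alone, and Uhler et al. (2013) show how common near-unfaithfulness can be. Neither result prevents the control of false edges, which exhaustive search achieves. Chickering et al. (2004) prove that large-sample structure learning is NP-hard in general, but strongly faithful Gaussian networks of bounded degree are easy to learn (Kalisch and Bühlmann, 2007). Zhang et al. (2024) and Franquesa Monés et al. (2026) bound the number of conditional-independence queries, which does not restrict algorithms that use the data in other ways.

This paper shows that error control can be computationally hard where learning is easy. We construct a Gaussian network of bounded degree from a Boolean formula. If the formula is unsatisfiable, every edge remains strong under every conditioning set. If it is satisfiable, the distribution is also Markov to a second directed acyclic graph (DAG) that omits almost all of those edges. A procedure that is both valid and powerful therefore decides satisfiability. Because the cancellation is exact, no polynomial number of samples helps. Because it affects almost all edges at once, the FDR's tolerance of some false edges does not help either. We complement the lower bound with an algorithm that certifies the output of the PC algorithm.

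Several tools are borrowed. The reduction uses the PCP theorem of Dinur (2007) and a sign-vector problem of the kind used by Charikar et al. (2011). We use walk expansions of covariances (Malioutov et al., 2006) and the decay of inverses of sparse matrices (Demko et al., 1984). That an assumption can be harder to certify than to exploit is familiar from compressed sensing (Bandeira et al., 2013).

Section 2 states the lower bounds and the algorithm. Section 3 presents the hard networks, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Limits on Controlling FDR in Polynomial Time

We first fix the setting and show that power can be combined with either speed or validity. We then state when all three can be combined.

### 2.1 Notations and Preliminaries

Logarithms are to base two, and $\|\cdot\|$ is the Euclidean or operator norm. A *network* $(G,\Sigma)$ consists of a DAG $G$ on a set $V$ of $N$ vertices and a positive definite $\Sigma$ such that $N(0,\Sigma)$ is Markov to $G$. It is *faithful* if it has no conditional independences beyond those implied by $G$.

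| Symbol | Meaning |
|---|---|
| $E^\sim$, $\hat E$ | the true skeleton and the reported set of edges |
| $\rho_\Sigma(a,b\mid C)$ | the partial correlation of $X_a$ and $X_b$ given $X_C$ |
| $m$, $\hat\Sigma$ | the sample size and the sample second-moment matrix |
| $\Sigma'\approx_\eta\Sigma$ | $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$ |
| $\mathcal N_N(\kappa)$ | faithful networks with all eigenvalues of $\Sigma$ in $(1/\kappa,\kappa)$ |
| $\mathcal S_N(\kappa,D,\lambda)$ | the $\lambda$-strong members of $\mathcal N_N(\kappa)$ with degree at most $D$ and at least one edge |

A network is *$\lambda$-strong* if $|\rho_\Sigma(a,b\mid C)|>\lambda$ for every edge $a\sim b$ and every $C\subseteq V\setminus\{a,b\}$. This is the adjacency form of strong faithfulness. We call a network *well-conditioned* if the eigenvalues of $\Sigma$ lie in $(1/2,2)$. The two main criteria are

$$
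\mathrm{FDR}=\mathbb E\,\frac{|\hat E\setminus E^\sim|}{\max(1,|\hat E|)},\qquad 
\mathrm{Power}=\mathbb E\,\frac{|\hat E\cap E^\sim|}{|E^\sim|}.
$$

A *procedure* is a randomized algorithm that, given $N$, chooses a sample size $m$ and a precision $\nu$. It receives $m$ independent observations, each entry rounded to the nearest multiple of $2^{-\nu}$ in $[-2^\nu,2^\nu]$, and returns $\hat E$. Reading the sample counts toward its running time.

We use two standard assumptions. One is NP ⊄ BPP. The other is the randomized exponential time hypothesis (rETH): no bounded-error algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$ (see Impagliazzo et al., 2001).

### 2.2 PC Algorithm and Exhaustive Search

The next proposition, stated for unrounded observations, records two facts that are essentially known. Part (a) adapts the argument of Kalisch and Bühlmann (2007).

**Proposition 1** *Fix $D$, and let $0<\lambda,q<1$.*

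*(a) Run PC$_{\rm fdr}$-skeleton at level $N^{-3}$ with exact partial-correlation tests on $O(\lambda^{-2}\log N)$ observations. On every $\lambda$-strong network of degree at most $D$, with probability at least $1-2/N$, it returns $E^\sim$ after $O(N^{D+2})$ tests.*

*(b) From $O(\lambda^{-2}(N+\log(1/q)))$ observations, report the pairs with $|\rho_{\hat\Sigma}(a,b\mid C)|>\lambda/2$ for all $C$. On every network, the probability of reporting any false edge is at most $q$. On every $\lambda$-strong network, $\hat E=E^\sim$ with probability at least $1-q$.*

### 2.3 Lower Bounds

Consider the following requirements, for all sufficiently large $N$.

(R1) The procedure runs in time polynomial in $N$.

(R2) Its FDR is at most $q$ on every network in $\mathcal N_N(2)$.

(R3) Its power is at least $2q+\varepsilon$ on every network in $\mathcal S_N(2,D,\lambda)$.

**Theorem 1** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $D$ such that, for every $q\in(0,1)$, no procedure satisfies (R1), (R2) and (R3) in either of these cases:*

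*(a) $\lambda=N^{-\delta}$, assuming NP ⊄ BPP;*

*(b) $\lambda=(\log N)^{-1-\delta}$, assuming rETH.*

*The same holds if (R3) instead asks for $\hat E=E^\sim$ with probability at least $q+\varepsilon$. In case (b), both classes may be restricted to networks whose connected components have at most $(\log N)^{1+\delta}$ vertices.*

At the level $q=5\%$, for example, a power of 11% cannot be guaranteed. The bound for exact recovery is sharp: running the PC algorithm with probability $q$, and reporting nothing otherwise, always has FDR at most $q$.

Many methods attach a $p$-value to each pair. Say that a procedure has *edgewise level $q$* if it reports each non-adjacent pair with probability at most $q$. This holds when valid $p$-values are thresholded at $q$, and also when the family-wise error rate (FWER) is at most $q$. For this criterion, hardness begins at stronger edges.

**Theorem 2** *Let $q,\varepsilon\in(0,1)$. In each case below, no polynomial-time procedure can, for all large $N$, have edgewise level $q$ on $\mathcal N_N(\kappa)$ and report each edge of each network in $\mathcal S_N(\kappa,D,\lambda)$ with probability at least $q+\varepsilon$:*

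*(a) $\kappa=2$, $D$ is any sufficiently large constant and $\lambda=(\log N)^{-7/\log D}$, assuming rETH;*

*(b) $\kappa=N$, and $D$ and $\lambda>0$ are suitable absolute constants, assuming NP ⊄ BPP.*

In case (b), the PC algorithm learns the skeleton from only $O(\log N)$ observations.

### 2.4 PC Algorithm with Certification

In a sparse, well-conditioned network, distant conditioning variables have little effect on an edge. Algorithm 1 checks from the data that this is the case, and then examines all nearby conditioning sets. To *abort* means to return the empty set.

---

**Algorithm 1** PC$_{\rm cert}$-skeleton

**Input:** the sample, an integer $D\ge2$ and a rational $\lambda\in(0,1)$

**Output:** a set of edges

1. Abort if $\hat\Sigma$ is singular. Run the PC search through depth $D$, deleting an edge when a tested sample partial correlation has absolute value at most $\lambda/2$. Call the result $\hat E$. Abort if its degree exceeds $D$.
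2. Form $\tilde K$ from $\hat\Sigma^{-1}$ by setting to zero the entries for pairs at distance more than two in $\hat E$. Abort unless $\tilde K$ has all eigenvalues in $[1/3,3]$ and $\tilde K^{-1}\approx_{\lambda/400}\hat\Sigma$.
3. Let $t=\lfloor6\log(48/\lambda)\rfloor$, and let $V_a$ be the ball of radius $2t$ around $a$ in $\hat E$. Abort if $|((\tilde K_{UU})^{-1})_{ab}|<\lambda/4$ for some edge $a\sim b$ of $\hat E$ and some $U$ with $\{a,b\}\subseteq U\subseteq V_a$.
4. Return $\hat E$.

---

**Theorem 3** *With $m=O(D^4\lambda^{-2}(N+\log(1/q)))$ observations, Algorithm 1 has FWER at most $q$ on every Gaussian network, without sparsity, conditioning or faithfulness assumptions. On $\mathcal S_N(2,D,\lambda)$ it returns $E^\sim$ with probability at least $1-q$. For fixed $D$, its running time is*

$$
\mathrm{poly}(N,m)\cdot 2^{\,D(48/\lambda)^{12\log D}}.
$$

### 2.5 Computational Thresholds

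FWER control implies both FDR control and edgewise control, so the theorems combine as in Table 1.

| Criterion | Polynomial time is possible | Polynomial time is impossible |
|---|---|---|
| FWER or edgewise level | $\lambda\ge(\log N)^{-1/(13\log D)}$ | $\lambda\le(\log N)^{-7/\log D}$ |
| FDR | $\lambda\ge(\log N)^{-1/(13\log D)}$ | $\lambda\le(\log N)^{-1-\delta}$ |
| FDR, with $\lambda=(\log N)^{-1-\delta}$ and components of size at most $d$ | $d=O(\log N)$ | $d\ge(\log N)^{1+\delta}$ |

Table 1: Uniform control on well-conditioned networks, with the power requirements of Theorems 1 and 2. Here $D$ is a sufficiently large constant, and the last column assumes rETH.

For the positive entry of the last row, let Algorithm 1 also abort when a component of $\hat E$ has more than $d$ vertices. Step 3 then examines at most $2^d$ sets per edge.

## 3. The Hard Networks

We start from the following form of satisfiability, derived in Appendix B.

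**Lemma 1** *There are absolute constants $r\in\mathbb N$ and $\gamma\in(0,1)$, and a bound $n_0(s)=s(\log s)^{O(1)}$, with the following property. Given a 3-CNF formula $\varphi$ with $s$ clauses and any $n\ge n_0(s)$, one can construct in time polynomial in $n$ a matrix $\Gamma$ with $n$ columns and entries in $\{0,\pm1\}$. Each row has one or two nonzero entries, $\Gamma^\top\Gamma\preceq rI$, and:*

- *if $\varphi$ is satisfiable, then $\Gamma^\top\Gamma x=rx$ for some $x\in\{\pm1\}^n$;*
- *otherwise, $\|\Gamma x\|^2\le(1-\gamma)rn$ for every $x\in[-1,1]^n$.*

In particular, each column of $\Gamma$ has at most $r$ nonzero entries.

### 3.1 Construction

Let $k\ge\max(r,4)$ be a power of four, and put $\tau=c_0/k$, where $c_0>0$ is a sufficiently small absolute rational constant. In this section and in the proof of Proposition 2, constants hidden by $O(\cdot)$ depend only on $r$. Every variable is a weighted sum of its parents plus independent standard normal noise.

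**(1) Branches.** Join two complete $k$-ary trees at a common root, with edges directed away from it. The *formula branch* has depth $L$ and $n=k^L$ bottom vertices. The *port branch* has depth $L'$ and $n'=k^{L'}$ bottom vertices. Bottom vertices are called *stems*. Each level of each branch has a *gain* $g$, and the edges entering that level have weight $g/\sqrt k$. Write $g_*$ for the product of all $L+L'$ gains. We use three designs.

| Design | $L'$ | Gains | $g_*$ |
|---|---|---|---|
| I | $L$ | all $1/8$ | $8^{-2L}$ |
| II | $1$ | all $1/8$ | $8^{-L-1}$ |
| III ($L$ even) | $1$ | $8$ on the first $L/2$ levels of the formula branch, $1/8$ elsewhere | $1/8$ |

**(2) Literals and ports.** Give formula stem $i$ two children, the *literals* $(i,+)$ and $(i,-)$. Give each port stem one child, a *port*. These edges have weight $\tau$. Take two independent copies of the resulting tree, called left and right.

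**(3) Colliders.** Let $Y_\pm$ and $Y'_\pm$ be the vectors of left and right literals. Add one *collider* for each row of $\Gamma$, according to

$$
X_{\rm col}=\tau\,\Gamma\,(Y_+-Y_-+Y'_+-Y'_-)+\text{noise}.
$$

The network built so far is the *base network*.

**(4) Links.** Number the ports on each side and divide them into consecutive groups of size $k$. Add a *link* from every left port $a$ to every right port $b$ in the corresponding group. Its weight $W_{ba}$ is defined below.

Conditioning on one literal of each pair encodes a sign vector. Conditioning also on the colliders creates covariance between the left and right ports. We choose the links to cancel exactly the covariance that a solution of $\Gamma^\top\Gamma x=rx$ would create.

### 3.2 Link Weights

Within a tree, a formula stem and a port stem have covariance $h=g_*/\sqrt{nn'}$. The covariance matrix $\Psi$ of the formula stems is entrywise nonnegative. If $g_1,\dots,g_L$ are the gains of that branch, all its rows sum to

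$$
\psi=\sum_{i=0}^L\prod_{j=i+1}^Lg_j^2\le2\sum_{i\ge0}64^{-i}<3.
$$

Likewise, the covariance matrix $\Psi'$ of the port stems is nonnegative with constant row sums below 2. Hence the joint covariance matrix of all stems is at most $5I$.

Let $J$ be the $n'\times n'$ matrix of ones, and define

$$
\mu_0=rn\tau^6h^2=\frac{r\tau^6g_*^2}{n'},\qquad
\sigma=1+\frac{\tau^2\psi}{1+\tau^2\psi},\qquad
\mu=\frac{\mu_0}{(1+\tau^2\psi)^2(1+2r\tau^2\sigma)},
$$

$$
\Lambda=I+\tau^2\Psi'-\frac{\tau^4h^2n}{1+\tau^2\psi}J,\qquad
\Omega=\begin{pmatrix}\Lambda-\mu J&-\mu J\\-\mu J&\Lambda-\mu J\end{pmatrix}.
$$

These quantities do not depend on $\varphi$. Since $h^2nn'\le1$, the absolute row sums of $\Omega-I$ are $O(\tau^2)$. In particular, $\Omega$ is positive definite.

Regard $\Omega$ as a covariance matrix of the left and right ports. Regress right port $b$ on all left ports and all earlier right ports, and call the coefficients $\alpha_{ba}$ and $\beta_{bb'}$. By the row-sum bound, their absolute values sum to $O(\tau^2)$. The normal equations for the left ports are

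$$
(\Lambda-\mu J)\alpha_b=-\mu\Big(1-\sum_{b'<b}\beta_{bb'}\Big)\mathbf 1 .
$$

The vector $\mathbf 1$ is an eigenvector of $\Lambda-\mu J$ with eigenvalue $1+O(\tau^2)$. Thus $\alpha_{ba}=-\mu_0(1+O(\tau^2))$.

Set $W_{ba}=0$ when $a\to b$ is not a link. For links, define recursively

$$
W_{ba}=-\alpha_{ba}+\sum_{b'<b}\beta_{bb'}W_{b'a}. \tag{1}
$$

Induction on $b$ gives $|W_{ba}|\le2\mu_0$. Substituting this bound into (1), and using that each port meets $k$ links, gives

$$
W_{ba}=\mu_0(1+O(\tau^2))\ \text{ on links},\qquad \|W\|\le2k\mu_0\le\tau^2. \tag{2}
$$

For fixed $k$, all weights are rational and computable in time polynomial in $n$.

### 3.3 Properties

Call the completed network $(G,\Sigma)$. Its degree is at most $2k$. Each tree has at most $7n$ vertices, and $\Gamma$ has at most $rn$ nonzero entries. So $G$ has at most $(14+r)n$ vertices, exactly $kn'$ links, and at most $(14+4r)n$ other edges.

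The weight matrix of the branches has orthogonal columns. In Designs I and II, the full weight matrix therefore has norm at most $\sqrt2/8+O(\tau)<1/5$, and the network is well-conditioned. In Design III the norm is below 9 and directed paths have at most $L+2$ edges. The eigenvalues of $\Sigma$ then lie in $(1/100,81^{L+3})$.

**Proposition 2** *In each design:*

*(a) If $\varphi$ is satisfiable, then $N(0,\Sigma)$ is Markov to a DAG $G'$ whose skeleton contains none of the links.*

*(b) If $\varphi$ is unsatisfiable, then $(G,\Sigma)$ is $\lambda$-strong for every $\lambda<\lambda_0=\gamma\mu_0/12$.*

Up to positive factors depending only on $k$, the values of $\lambda_0$ are

$$
n^{-1-12/\log k}\ \ \text{(Design I)},\qquad n^{-6/\log k}\ \ \text{(Design II)},\qquad 1\ \ \text{(Design III)}. \tag{3}
$$

## 4. Conclusions and Discussions

Asymptotic FDR control for each fixed network adds almost nothing to the cost of the PC algorithm. Under standard complexity assumptions, uniform control requires superpolynomial time, even when power is requested only on networks that the PC algorithm learns quickly. This is consistent with the theorems of Li and Wang, because the sample size at which their limit takes effect may depend on the network.

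Our reduction uses validity on networks that are nearly unfaithful and have growing in-degree. If a constant in-degree bound is assumed for the true network, testing all sets up to that size is valid and takes polynomial time. Theorem 1(b) shows that a bound of $(\log N)^{1+\delta}$ is already too weak.

Two gaps remain. For the FDR, the critical exponent of $\log N$ in the edge strength is only placed between $1/(13\log D)$ and $1+\delta$. For the FWER it is determined up to a constant factor. Also, the power bound $2q+\varepsilon$ is about twice the trivial value $q$, although the bound for exact recovery is sharp.

## Appendix A. Proof of Theorems

We use the following consequence of Davidson and Szarek (2001, Theorem II.13). There is an absolute constant $c$ such that, for a $d$-dimensional centered Gaussian distribution and $\eta,q\in(0,1)$,

$$
m\ge c\,\eta^{-2}(d+\log(2/q))\quad\Longrightarrow\quad P(\hat\Sigma\approx_\eta\Sigma)\ge1-q. \tag{4}
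$$

**Lemma 2** *If $\Sigma'\approx_\eta\Sigma$ and $\eta\le1/2$, then corresponding partial correlations differ by at most $4\eta$.*

**Proof** The conditional variance of a linear combination is a minimum of quadratic forms in the covariance matrix. It therefore changes by a factor in $[1-\eta,1+\eta]$. Scale $X_a$ and $X_b$ to have conditional variance one under $\Sigma$. Applying the bound to $X_a\pm X_b$ shows that their conditional covariance changes by at most $\eta$. Their correlation thus changes by at most $2\eta/(1-\eta)\le4\eta$. ■

**Proof of Proposition 1**

(a) Each non-adjacent pair is separated by the parents of one of its members. Fix such a set for each pair. The corresponding $p$-values are uniform, so all exceed $N^{-3}$ with probability at least $1-1/N$.

Apply (4), with $\eta=\lambda/8$, to all sets of at most $D+2$ variables. By Lemma 2, with probability at least $1-1/N$, all true edges have sample partial correlations above $\lambda/2$ in absolute value through depth $D$. Under the null, a sample partial correlation is distributed as one coordinate of a uniform unit vector in dimension $m-|C|$. The spherical cap bound therefore makes these $p$-values at most $2e^{-(m-D)\lambda^2/8}\le N^{-6}$.

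With or without the harmonic correction, the step-up procedure retains pairs with recorded value at most $N^{-6}$ and deletes those with value above $N^{-3}$. So no true edge is deleted. Every other pair is deleted by the time its fixed separating set is tested. The search stops by depth $D$.

(b) Apply (4) to all variables with $\eta=\lambda/8$, and use Lemma 2. Every non-adjacent pair has a vanishing partial correlation, so it is not reported. In a $\lambda$-strong network every edge is reported. ■

**Proof of Proposition 2(a)**

Let $\Gamma^\top\Gamma x=rx$ with $x\in\{\pm1\}^n$. Let $C^*$ consist of all colliders and, in both trees, the literals $(i,-x_i)$. We first show that in the base network the ports have covariance $\Omega$ given $X_{C^*}$.

Condition first on the literals in $C^*$. The trees remain independent. In each tree the conditioned vector has covariance $I+\tau^2\Psi$. Let $Y$ be the vector of remaining literals of the left tree, and let $H$ be its conditional covariance. Gaussian conditioning and $\Psi\mathbf 1=\psi\mathbf 1$ give three facts:

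- the left ports have covariance $\Lambda$;
- each left port has covariance $\zeta=\tau^2h/(1+\tau^2\psi)$ with each coordinate of $Y$;
- $H=I+\tau^2\Psi(I+\tau^2\Psi)^{-1}$, so $H\mathbf 1=\sigma\mathbf 1$.

The same facts hold for the right tree and its vector $Y'$.

Put $\Delta=\mathrm{diag}(x)$. Up to conditioned terms, the collider vector is $\tau\Gamma\Delta(Y+Y')$ plus noise. Its covariance with any port is $\tau\zeta\Gamma x$. Its own covariance matrix satisfies

$$
(I+2\tau^2\Gamma\Delta H\Delta\Gamma^\top)\,\Gamma x=(1+2r\tau^2\sigma)\,\Gamma x .
$$

Conditioning on the colliders therefore subtracts

$$
\frac{\tau^2\zeta^2\|\Gamma x\|^2}{1+2r\tau^2\sigma}=\mu
$$

from every entry of the port covariance matrix. The result is $\Omega$.

Write $X_b^0$ for right port $b$ in the base network. We have shown that

$$
X_b^0=f_b(X_{C^*})+\sum_a\alpha_{ba}X_a+\sum_{b'<b}\beta_{bb'}X^0_{b'}+\xi_b,
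$$

where $f_b$ is linear and $\xi_b$ is independent of all the regressors. Right ports have no children, so adding the links changes only them: $X_b=X_b^0+\sum_aW_{ba}X_a$. Substitution shows that, when $X_b$ is regressed on $X_{C^*}$, the left ports and the earlier right ports, the coefficient of $X_a$ is

$$
W_{ba}+\alpha_{ba}-\sum_{b'<b}\beta_{bb'}W_{b'a}.
$$

By (1), this vanishes for every link.

Order the vertices as follows: $C^*$, the left ports, the right ports, and then the rest. Let $G'$ be the complete DAG in this order with the links removed. Each removed edge has coefficient zero in the regression of its head on all predecessors. Hence the distribution is Markov to $G'$. ■

**Proof of Proposition 2(b)**

Call literals, ports and colliders *outer* vertices. Let $B$ contain the weights of edges entering outer vertices in the base network, with rows indexed by children. Extend $W$ by zeros. We have $\|B\|=O(\tau)$ because $\|\Gamma\|\le\sqrt r$, and $\|W\|\le\tau^2$ by (2). Fix an edge and a set $C$ that avoids its endpoints.

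*Step 1: branch edges.* Let $X^\circ$ be generated from the same noise with $B$ and $W$ set to zero, and let $\Sigma^\circ$ be its covariance. Then $X-X^\circ=(B+W)X$. This vector is supported on outer vertices and depends only on stems and outer variables.

Those variables have covariance at most $5I$ under $\Sigma^\circ$, and hence at most $6I$ under $\Sigma$. The outer coordinates of $X^\circ$ are standard normal and independent of all other coordinates. So for every vector $v$,

$$
\mathrm{sd}\big(v^\top(X-X^\circ)\big)\le O(\tau)\|v_{\rm outer}\|\le O(\tau)\,\mathrm{sd}(v^\top X^\circ).
$$

Thus $\Sigma\approx_{O(\tau)}\Sigma^\circ$.

The graph of $X^\circ$ is a forest in which each vertex has at most one parent. Its precision matrix has diagonal entries at most 66 and entry $-w$ on an edge of weight $w$. The conditional precision matrix of the two endpoints is a Schur complement of a principal submatrix. Its diagonal entries are still at most 66. Its off-diagonal entry is still $-w$, because no other path joins the endpoints.

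Their partial correlation under $\Sigma^\circ$ is therefore at least $w/66\ge1/(528\sqrt k)$. By Lemma 2, at least half of this remains under $\Sigma$ when $c_0$ is small. This exceeds $\lambda_0$.

*Step 2: edges entering outer vertices, other than links.* Condition on the members of $C$ that are neither stems nor outer vertices. The stems then have a covariance $\Phi$ with $I\preceq\Phi\preceq5I$. The lower bound holds because their own noise is unaffected. The equations of the outer variables are unchanged.

Let $U$ be the set of stems and outer vertices outside $C$. If the outer weights are $F\in\{0,B,B+W\}$, the covariance of $X_U$ given $X_C$ is

$$
Q_F=\Big(\big[(\Phi^{-1}\oplus I)-F-F^\top+F^\top F\big]_{UU}\Big)^{-1}. \tag{5}
$$

Here $I\preceq Q_0\preceq5I$, and $Q_0e_b=e_b$ for the coordinate vector $e_b$ of any outer vertex. Expanding the inverse gives

$$
Q_{B+W}=Q_0+Q_0(B+B^\top)_{UU}Q_0+O(\tau^2)
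$$

in operator norm. In particular, all these conditional variances are at most 6.

If $a\to b$ goes from a stem to an outer vertex, then $a$ is the only stem adjacent to $b$. The $(a,b)$ entry is then $\tau(Q_0)_{aa}+O(\tau^2)$. If it goes from a literal to a collider, the entry is $\pm\tau+O(\tau^2)$. In both cases the absolute partial correlation is at least $\tau/12\ge\lambda_0$.

*Step 3: covariance across a link in the base network.* Let $a\to b$ be a link. We claim that

$$
|(Q_B)_{ab}|\le(1-\gamma)\mu_0. \tag{6}
$$

Let $K$ be the precision matrix of one tree, including its literals and ports. Its off-diagonal entries are nonpositive. For $z>\|K\|$ and any set $T$ of unconditioned vertices,

$$
(K_{TT})^{-1}=\sum_{j\ge0}z^{-j-1}(zI-K_{TT})^j .
$$

Each entry is a sum of nonnegative weights of walks in $T$. Conditioning within the tree can therefore only decrease covariances, and leaves them nonnegative. So the conditional covariance of a port and a literal of the same tree lies in $[0,\tau^2h]$.

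Condition the base network on all non-colliders in $C$. The variables at $a$ and $b$ are then independent. Their covariances with the collider vector are $\tau^3h\Gamma x$ and $\tau^3h\Gamma y$ for some $x,y\in[-1,1]^n$. The collider vector has covariance at least $I$. Conditioning on any subset of the colliders thus creates a covariance of absolute value at most

$$
\tau^6h^2\|\Gamma x\|\,\|\Gamma y\|\le(1-\gamma)rn\tau^6h^2,
$$

by Lemma 1. This proves (6).

*Step 4: links.* Replacing $B$ by $B+W$ changes the bracket in (5) by $-(W+W^\top)+O(\tau\|W\|)$. Also $Q_B=Q_0+O(\tau)$. Hence

$$
Q_{B+W}=Q_B+Q_0(W+W^\top)_{UU}Q_0+O(\tau\|W\|).
$$

Both endpoints of a link are outer vertices. Using (2), (6) and $\tau k=c_0$, we obtain

$$
(Q_{B+W})_{ab}=(Q_B)_{ab}+W_{ba}+O(c_0\mu_0)\ge(\gamma-O(c_0))\mu_0\ge\gamma\mu_0/2 .
$$

The conditional variances are at most 6, so the partial correlation is at least $\lambda_0$. ■

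**Lemma 3** *The error and power guarantees in Theorems 1 and 2, if they hold on the stated classes, also hold when faithfulness is dropped from the definitions of those classes.*

**Proof** For a fixed DAG, the linear Gaussian parameters that violate faithfulness have Lebesgue measure zero (Spirtes et al., 2001, Theorem 3.2). Every network is therefore a limit of faithful networks with the same DAG. The eigenvalue and strength conditions are open. For fixed $N$ the sample size is bounded, so the law of the output is continuous in $\Sigma$ in total variation. The guarantees pass to the limit. ■

**Proof of Theorem 1**

Choose $k$ so large that $(14+4r)/k\le\varepsilon/2$ and $12/\log k\le\delta/2$, and put $D=2k$. Suppose that a procedure satisfies (R1)–(R3). Given a formula $\varphi$ with $s$ clauses, let $n$ be the least power of $k$ with $n\ge n_0(s)$, and build Design I.

In case (a), take $N=n^j$ for a sufficiently large constant $j$. In case (b), take $N=2^{\lceil n^\theta\rceil}$, where $\theta<1$ is rational and $\theta(1+\delta)>1+\delta/2$. By (3), $\lambda<\lambda_0$ for large $s$ in both cases. In case (b) we also have $(14+r)n\le(\log N)^{1+\delta}$ for large $s$.

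Fill the $N$ vertices with disjoint copies of the network, leaving any remaining vertices isolated with variance one. Keep the names $G$, $\Sigma$ and $G'$ for the resulting unions. In case (b), both DAGs obey the stated bound on component size. Let $E^\sim$ be the skeleton of $G$, and consider

$$
T=|\hat E\cap E^\sim|/|E^\sim|
$$

when the procedure is run on samples from $N(0,\Sigma)$.

If $\varphi$ is unsatisfiable, Proposition 2(b), Lemma 3 and (R3) give $\mathbb ET\ge2q+\varepsilon$.

Now let $\varphi$ be satisfiable. Both $(G,\Sigma)$ and $(G',\Sigma)$ are well-conditioned networks, and they give the same law of $\hat E$. Suppose that $\hat E$ contains $u$ links, $v$ other edges of $G$, and $f$ pairs outside $G$. The $f$ pairs are false for $G$, and the $u$ links are false for $G'$. When $u>0$, the two false discovery proportions therefore sum to at least

$$
\frac{u+f}{u+v+f}\ge\frac u{u+v}\ge\frac u{|E^\sim|}.
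$$

The last bound also holds when $u=0$. Edges other than links form at most an $\varepsilon/2$ fraction of $E^\sim$. Taking expectations and applying (R2) and Lemma 3 to both networks gives

$$
\mathbb ET\le2q+\varepsilon/2 .
$$

The rounded sample can be simulated within total variation $\varepsilon/100$ in time polynomial in $N$. Indeed, the structural equations have known rational weights, and every coordinate has variance at least one and so has bounded density. Polynomially many digits of the noise thus determine all rounded entries with the required probability.

Averaging $T$ over $O(\varepsilon^{-2})$ simulated runs now decides $\varphi$ with bounded error. In case (a) this takes polynomial time, so NP ⊆ BPP. In case (b) it takes time $2^{O(n^\theta)}=2^{o(s)}$, contradicting rETH.

For exact recovery, estimate $\pi=P(\hat E=E^\sim)$ instead. If $\varphi$ is unsatisfiable, then $\pi\ge q+\varepsilon$. If it is satisfiable, FDR control for $G'$ gives $\pi(1-\varepsilon/2)\le q$, so $\pi\le q+\varepsilon/2$. ■

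**Proof of Theorem 2**

Use the same simulation to estimate the probability that one fixed link is reported. Suppose that $\lambda<\lambda_0$ and that the eigenvalue bounds hold. By Proposition 2 and Lemma 3, this probability is at most $q$ for satisfiable formulas and at least $q+\varepsilon$ for unsatisfiable ones. It remains to choose the parameters.

(a) Use Design II, with $k$ the largest power of four such that $2k\le D$. Then $\log k>\log D-3$, so $6/\log k<7/\log D$ for large $D$. Choose a rational $\theta<1$ with $7\theta/\log D>6/\log k$, and take $N=2^{\lceil n^\theta\rceil}$. By (3), $\lambda<\lambda_0$ for large $s$. The simulation takes time $2^{o(s)}$.

(b) Use Design III with the smallest admissible $k$, and let $n$ be the least even power of $k$ with $n\ge n_0(s)$. Then $D=2k$ and $\lambda=\lambda_0/2$ are absolute constants. Take $N=n^j$ for a constant $j$ large enough that $N$ exceeds both $81^{L+3}$ and $(14+r)n$. The eigenvalues lie in $(1/N,N)$, and the simulation takes polynomial time. ■

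**Proof of Theorem 3**

Put $\eta=\lambda/(8000D^2)$. Choose $m$ by (4) so that, with probability at least $1-q$, the unrounded sample matrix is $\approx_{\eta/2}\Sigma$. We work on this event.

Take a sufficiently large precision $\nu=O(\log(Nm/\eta))$. If either the rounded or the unrounded sample matrix has eigenvalues in $[1/4,4]$, no entry is clipped. Rounding then changes the data matrix, divided by $\sqrt m$, by at most $\sqrt N2^{-\nu}$ in norm. So the rounded matrix satisfies $\hat\Sigma\approx_\eta\Sigma$. This applies whenever step 2 passes, and also whenever $\Sigma$ is well-conditioned.

*Error control.* Suppose that the algorithm does not abort. Fix a reported edge $a\sim b$ and a set $C\subseteq V\setminus\{a,b\}$, and let $U=V\setminus C$. By step 2,

$$
(\tilde K_{UU})^{-1}=\tfrac13\sum_{j\ge0}(I-\tilde K_{UU}/3)^j,\qquad \|I-\tilde K_{UU}/3\|\le8/9 .
$$

For $j\le t$, the $(a,b)$ entry involves only walks inside $V_a$. Replacing $U$ by $U\cap V_a$ therefore changes the $(a,b)$ entry of the inverse by at most $6(8/9)^{t+1}\le\lambda/8$.

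By step 3, the Gaussian distribution with precision $\tilde K$ has conditional covariance at least $\lambda/8$ in absolute value for $a,b$ given $C$. Its conditional variances are at most 3. Two applications of Lemma 2 give

$$
|\rho_\Sigma(a,b\mid C)|\ge\lambda/24-\lambda/100-4\eta>0 .
$$

No set separates $a$ and $b$, so they are adjacent in $G$.

*Recovery.* Let the network belong to $\mathcal S_N(2,D,\lambda)$. By Lemma 2, step 1 retains all true edges and deletes all other pairs. The matrix $K=\Sigma^{-1}$ vanishes on pairs at distance more than two, and $\|\hat\Sigma^{-1}-K\|\le4\eta$. So the symmetric matrix $\tilde K-K$ has at most $D^2+1$ nonzero entries per row, each of absolute value at most $4\eta$. Its norm is at most $5D^2\eta$.

Since $K\succeq I/2$, we get $\tilde K\approx_{\lambda/800}K$. Together with $\hat\Sigma\approx_\eta\Sigma$, this shows that step 2 passes. Under precision $\tilde K$, each edge has absolute partial correlations at least $\lambda-\lambda/100-4\eta>0.98\lambda$, and conditional variances are at least $1/3$. Hence step 3 passes too.

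*Time.* Step 1 uses $O(N^{D+2})$ tests. Step 3 examines at most $2^{|V_a|}$ sets per edge, where $|V_a|\le D^{2t+1}\le D(48/\lambda)^{12\log D}$. Every test and matrix comparison takes polynomial time in rational arithmetic. ■

## Appendix B. The Sign-Vector Problem

**Proof of Lemma 1** The steps are standard. We include them to track the size of the instance.

The quasi-linear PCP theorem (Dinur, 2007) converts $\varphi$ in polynomial time into a 3-CNF formula with $s'\le s(\log s)^{O(1)}$ clauses. The new formula is satisfiable if $\varphi$ is. Otherwise every assignment violates at least $\gamma_1s'$ clauses, for an absolute $\gamma_1>0$.

Encode truth by $+1$ and falsity by $-1$. Following the usual reduction to one-in-three satisfiability (Schaefer, 1978), replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by

$$
-\ell_1+y_1+y_2+x_0=0,\qquad \ell_2+y_2+y_3+x_0=0,\qquad-\ell_3+y_3+y_4+x_0=0 .
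$$

The four signs $y_i$ are new for each clause, and $x_0$ is shared. Negating all signs preserves every equation, so we may take $x_0=1$. The three equations then have a solution in the $y_i$ exactly when some $\ell_i$ equals 1.

Give each of the $12s'$ variable occurrences its own copy. Join the copies of each variable by equations $x_i-x_j=0$ along a bounded-degree expander with edge expansion $\gamma_2>0$ (Papadimitriou and Yannakakis, 1991). Solutions are preserved. Suppose that $\varphi$ is unsatisfiable and that $u$ copies disagree with the majority for their variable. Then at least $\gamma_2u$ expander equations fail, and at least $\gamma_1s'-u$ other equations fail. So a constant multiple of $s'$ equations fail.

For $n\ge12s'$, take $\lfloor n/(12s')\rfloor$ disjoint copies of this system and add unused variables to reach $n$. The coefficient matrix $A$ has entries in $\{0,\pm1\}$. It has at most four nonzero entries per row and at most $r/4$ per column, for an absolute integer $r$. If $\varphi$ is satisfiable, $Ax=0$ for some sign vector $x$. Otherwise $\|Ax\|^2\ge\gamma rn$ for all sign vectors, for an absolute $\gamma\in(0,1)$.

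For a row $w$ of $A$ with support $P$,

$$
\sum_{\substack{i<j\\ i,j\in P}}(w_ix_i-w_jx_j)^2=|P|\sum_{i\in P}x_i^2-(w^\top x)^2 .
$$

Let $\Gamma$ have the rows $w_ie_i^\top-w_je_j^\top$ for all such $w$ and $i<j$. Summing the identity gives $\sum_it_ix_i^2-\|Ax\|^2$, with integers $0\le t_i\le r$. Append $r-t_i$ rows equal to $e_i^\top$ for each $i$. Then

$$
\Gamma^\top\Gamma=rI-A^\top A .
$$

This proves the claims for sign vectors. The bound extends to $[-1,1]^n$ because $\|\Gamma x\|^2$ is convex. ■
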